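\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nn}[1]{\|#1\|_\circ}
\newcommand{\ms}[1]{\langle #1\rangle}
\DeclareMathOperator{\lift}{lift}
\DeclareMathOperator{\err}{err}

\title{The Cost of Selecting a Maximally Mixed Equilibrium\\ in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that selecting an equilibrium of a zero-sum game can take exponentially more matrix-vector queries than finding one. We consider the class studied by Anagnostides and Penna, namely games with value zero and an interior equilibrium. Its parameters are the spectral condition number $\chi$ and the regularity constant $\kappa$ that governs Alternating Projections. Our lower bounds hold against randomized algorithms, for $\chi\ge2$, $\kappa$ above an absolute constant, and small relative Euclidean error $\epsilon$.

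Our main result is that approximating a \emph{maximally mixed} equilibrium, that is, one which is minimal in the majorization order, takes $\Theta(\chi\kappa/\epsilon)$ queries. A single family of polynomial-size games thus gives the lower bound for the minimum-norm equilibrium, the maximum-entropy equilibrium, the analytic center, and every other symmetric strictly convex selection rule. With at most $\bar n$ actions per player, approximating the equilibrium nearest to the initial strategy takes $\Theta(\min\{\bar n,\chi\kappa/\epsilon\})$ queries, whereas approximating an arbitrary equilibrium takes $\Theta(\min\{\bar n,\chi\kappa\log(1/\epsilon)\})$.
\end{abstract}

\section{Introduction}

Computing a Nash equilibrium of a zero-sum game,
\[
\min_{x\in\Delta_n}\max_{y\in\Delta_m}x^TAy,
\]
is a basic problem in Game Theory, Optimization and Machine Learning. The optimal strategies of a player form a polytope, and it often matters which of its points an algorithm returns. One may want the equilibrium closest to the strategy currently in use, or one that spreads its probability as evenly as possible. For instance, the maximum-entropy equilibrium is used to evaluate learning agents \cite{Bal}.

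In unconstrained bilinear games, such a selection comes for free. Anagnostides and Penna \cite{AP} proved that Optimistic Gradient Descent/Ascent (OGDA) converges linearly to the equilibrium \emph{nearest to its initial state}. They then used OGDA to implement Alternating Projections in constrained games with value zero and an interior equilibrium. In terms of the two condition numbers $\chi$ and $\kappa$ defined in Section~\ref{sec:prelim}, their analysis gives $\mathcal O(\chi^2\kappa^2\log(1/\epsilon)\log(\kappa/\epsilon))$ iterations. However, their constrained guarantee concerns only \emph{some} equilibrium.

This leaves two directions for improvement: a faster rate, and a fast algorithm whose limit is a prescribed equilibrium. We determine how far one can go in both. The rate can be improved to $\chi\kappa\log(1/\epsilon)$ and no further. On the other hand, no algorithm reaches the nearest equilibrium, or any maximally mixed one, at a linear rate that depends only on $\chi$ and $\kappa$.

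\paragraph{Related Work}
The unconstrained analysis of OGDA was extended to the sharp range of learning rates by de Montbrun and Renault \cite{MR}. For constrained games, linear convergence to the \emph{set} of equilibria follows from error bounds \cite{GPS,Wei,AHLL}, and \cite{AHLL} gives a matching lower bound for span-respecting methods on unconstrained bilinear problems. Without any conditioning assumption, reaching duality gap $\epsilon$ takes $\widetilde\Theta(\epsilon^{-2/3})$ matrix-vector queries. The upper bound is due to Karmarkar, O'Carroll and Sidford \cite{KOS}, the deterministic lower bound to Kornowski and Shamir \cite{KS}, and a randomized one appears in a preprint of Wu and Fang \cite{WF}. These results on constrained games do not address which equilibrium is returned.

Dykstra's algorithm converges linearly to the nearest point of a polyhedron, at an instance-dependent rate \cite{DH}, while dual acceleration gives distance $\mathcal O(1/t)$ after $t$ steps \cite{BT14}. The closest earlier lower bound is that of Ouyang and Xu \cite{OX}, who showed that order $1/t$ is optimal for deterministic strongly convex minimization under affine constraints. Their constraint matrices become ill-conditioned as $t$ grows. Indeed, with well-conditioned affine constraints the optimal rate is linear, and is governed by a product of two condition numbers \cite{SCKR}. In our games both condition numbers can stay fixed as $\epsilon\to0$.

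Our reductions start from linear systems. The randomized lower bound $\Omega(K\log(1/\delta))$, for condition number $K$ and accuracy $\delta$, is due to Derezi\'nski, Epperly and Meyer \cite{DEM}; see also Shamir \cite{Sh}. We need a version with a different normalization and with dimension proportional to the bound. We prove it using the hidden Gaussian block technique of Braverman et al.\ \cite{BHSW}, in a two-sided form as in \cite{WF}.

\paragraph{Our Contributions}
In Section~\ref{sec:encoding} we encode a linear system with condition number of order $\chi\kappa/\epsilon$ in a game with condition numbers only $\chi$ and $\kappa$. An equilibrium consists of a candidate solution together with a slack that bounds its residual. Equilibria are easy to find because the slack may be large. To keep the regularity constant independent of the dimension we use Kashin's representations \cite{Ka,LV}.

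In Section~\ref{sec:selected} we show that every maximally mixed equilibrium has almost no slack, and therefore solves the system. This yields our main result, the tight bound $\Theta(\chi\kappa/\epsilon)$ of Theorem~\ref{thm:select}. The same construction gives tight bounds for the nearest equilibrium and for an arbitrary one, including the dependence on the size of the game (Theorem~\ref{thm:size}). All lower bounds assume $\chi\ge2$, $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$, for absolute constants $\kappa_0$ and $\epsilon_0$. The matching upper bounds are applications of standard accelerated methods \cite{BT09,BT14,NNG}; our contribution is the lower bounds.

\paragraph{Majorization}
A probability vector $y'$ is \emph{more mixed} than $y$ if
\begin{equation}\label{eq:maj}
\sum_i(y'_i-c)_+\le\sum_i(y_i-c)_+\qquad\text{for all }c\in\R,
\end{equation}
with strict inequality for some $c$. Equivalently, $y'$ is a convex combination of permutations of $y$, but is not itself such a permutation \cite{MOA}. An optimal strategy is \emph{maximally mixed} if no optimal strategy is more mixed. Consider a permutation-invariant strictly convex function on the simplex, possibly infinite on the boundary. Its minimizer over the optimal strategies is maximally mixed. The functions $\sum_iy_i^2$, $\sum_iy_i\log y_i$ and $-\sum_i\log y_i$ give the minimum-norm equilibrium, the maximum-entropy equilibrium and the analytic center. Majorization therefore lets us treat all these rules at once.

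\section{Preliminaries}\label{sec:prelim}

\paragraph{Nash equilibrium}
Let $\Delta_n^*$ and $\Delta_m^*$ be the sets of optimal strategies in the game $A\in\R^{n\times m}$. If the value is zero and some equilibrium has only positive coordinates, then \cite[Proposition 4.3]{AP}
\[
\Delta_n^*=\Delta_n\cap\cN(A^T),\qquad\Delta_m^*=\Delta_m\cap\cN(A).
\]
We focus on the column player, and we also call the elements of $\Delta_m^*$ equilibria.

\begin{definition}
The class $\cG(\chi,\kappa)$ consists of the games with value zero and an interior equilibrium whose non-zero singular values lie in $[1/\chi,1]$, and which satisfy
\begin{equation}\label{eq:reg}
d(y,\Delta_m^*)\le\kappa\,d(y,\cN(A))\qquad\text{for all }y\in\Delta_m,
\end{equation}
together with the analogous inequality for the row player.
\end{definition}

The constant $\kappa$ is the one in the proof of \cite[Theorem 5.2]{AP}, where a cycle of Alternating Projections is shown to contract the distance to $\Delta_m^*$ by $\sqrt{1-1/\kappa^2}$.

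\paragraph{Query Model}
An algorithm knows the dimensions, $\chi$, $\kappa$, $\epsilon$ and an initial strategy $y_0\in\Delta_m$. A query consists of arbitrary real vectors $(x,y)$ and returns $(Ay,A^Tx)$. Adaptivity, randomization and unlimited computation are allowed. On every instance, with probability at least $2/3$, the output must lie within distance $\epsilon\,d(y_0,\Delta_m^*)$ of a target. We consider three problems:
\begin{itemize}
\item \textsc{Find}: any point of $\Delta_m^*$ is a target.
\item \textsc{Project}: the target is $\cP_{\Delta_m^*}(y_0)$.
\item \textsc{Select}: $y_0$ is uniform, and any maximally mixed equilibrium is a target.
\end{itemize}
The complexity of a problem is the least worst-case number of queries of such an algorithm.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $d(\cdot,\cdot)$ for Euclidean distance, and $\cP_S$ for the projection onto $S$. The null space and pseudoinverse of $M$ are $\cN(M)$ and $M^+$. Inequalities, absolute values and positive parts of vectors are coordinatewise. All implied constants are absolute.

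\section{Encoding Linear Systems in Games}\label{sec:encoding}

\subsection{Hard Linear Systems}

A \emph{$K$-system} is a pair $(M,g)$ with $M\in\R^{k\times d}$ and $k\le d$, such that all $k$ singular values of $M$ lie in $[1/K,1]$ and $\|M^+g\|\le1$. In particular $\|g\|\le1$. A solver is given $g$ and accesses $M$ through queries as above.

\begin{proposition}\label{prop:linear}
There are absolute constants $K_0\ge1$ and $\delta_0\in(0,1)$ with the following property. For $K\ge K_0$ and $0<\delta\le\delta_0$ there are $k\le d=\mathcal O(K\log(1/\delta))$ such that $\Omega(K\log(1/\delta))$ queries are needed to output, with probability at least $2/3$ on every $K$-system of size $k\times d$, a point within distance $\delta$ of $\{u:Mu=g\}$.
\end{proposition}

The proof is in Appendix~\ref{app:linear}.

\subsection{Constructing the Games}

We use the following theorem of Kashin \cite{Ka}. There is an absolute constant $C_0\ge1$ such that, for every $d$ and $N=2d$, some $F\in\R^{N\times d}$ with orthonormal columns satisfies $\|Fu\|_1\ge\sqrt N\|u\|/C_0$ for all $u$. The support function of $F^T[-1,1]^N/\sqrt N$ is $\|Fu\|_1/\sqrt N$, so this set contains the ball of radius $1/C_0$. Hence every $u\in\R^d$ has a representative $\lift(u)\in\R^N$ with
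\begin{equation}\label{eq:lift}
F^T\lift(u)/\sqrt N=u,\qquad\|\lift(u)\|_\infty\le C_0\|u\|.
\end{equation}

Fix a $K$-system $(M,g)$, reals $a,\ell\ge1$ and $0<\nu\le1/(4C_0)$, and an integer $R\ge1$. Let $b_1,\dots,b_R$ be positive, proportional to $R+1,\dots,2R$, and of mean square $1$. They lie in $[1/2,2]$, and consecutive ones differ by at least $1/(2R)$. Let $\bar b$ be their mean.

The column player has $m=6NR+2N$ actions. For $\tau=(t,s,p,q)\in\R^4$ and $z,z'\in\R^N$, define $v(\tau,z,z')\in\R^m$ by the following table, in which $i\le N$, $j\le R$, and both signs occur.
\begin{center}
\begin{tabular}{lll}
Block & Size & Coordinates\\\hline
solution & $2NR$ & $b_j(t\pm z_i)$\\
residual & $2N$ & $\sqrt R\,(s\pm z'_i)$\\
low & $2NR$ & all equal to $p$\\
high & $2NR$ & all equal to $q$
\end{tabular}
\end{center}
On $\R^m$ we use the normalized mass $\ms v=\sum_iv_i/(2NR)$ and the normalized norm $\nn v=\|v\|/\sqrt{2NR}$. Since $m\le8NR$, we have $|\ms v|\le2\nn v$. For $v=v(\tau,z,z')$,
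\begin{equation}\label{eq:norm}
\ms v=\bar b\,t+\frac s{\sqrt R}+p+q,\qquad\nn v^2=\|\tau\|^2+\frac{\|z\|^2+\|z'\|^2}N.
\end{equation}
Let $u(v)=F^Tz/\sqrt N$, and let $u'(v)$ consist of the first $k$ entries of $F^Tz'/\sqrt N$. For a subspace $T\subseteq\R^4$, put $U_T=\{v(\tau,z,z'):\tau\in T,\ z,z'\in\R^N\}$ and
\begin{equation}\label{eq:L}
e(v)=Mu(v)-t\nu g-u'(v)/a,\qquad L=\{v\in U_T:e(v)=0\}.
\end{equation}
Let the rows of $B$ be an orthonormal basis of $U_T^\perp$, followed by the $k$ rows of the linear map $v\mapsto\sqrt{2NR}\;e(\cP_{U_T}v)$. The matrix of the game is
\[
A=\frac1{\sqrt6}\begin{pmatrix}B\\-B\end{pmatrix},\qquad\text{so that }\cN(A)=L.
\]
We use two choices of $T$, each with a reference vector $\tau^\circ\in T$.
\begin{itemize}
\item In the \emph{selection game}, $T$ is the plane spanned by the vectors
\[
\tau(s)=\left(1,\ s,\ \tfrac14-(\ell+R^{-1/2})s,\ 3+\ell s\right),\qquad s\in\R,
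\]
and $\tau^\circ=\tau(1/(8\ell+8))$. Here we require $K=a\ell/(100C_0^2\nu)$.
\item In the \emph{search game}, $R=1$ and $T$ is the line spanned by $\tau^\circ=(1,\mu,1,1)$, where $\mu\in(0,1]$. Here we require $K=a\ell$.
\end{itemize}
In both cases let
\[
v^\circ=v(\tau^\circ,\lift(\nu M^+g),0),\qquad\cE=\{v\in L:v\ge0,\ \ms v=\ms{v^\circ}\}.
\]
Then $v^\circ\in L$, all coordinates of $v^\circ$ are positive, and $\ms{v^\circ}\ge2$. From now on we rescale strategies to have mass $\ms{v^\circ}$, which identifies $\Delta_m\cap L$ with $\cE$. This affects neither ratios of distances nor majorization.

\subsection{Conditioning of the Games}

\begin{lemma}\label{lem:basic}
Both games have value zero, an interior equilibrium, at most $2m$ actions per player, and non-zero singular values in $[1/(2a),1]$. A query to $A$ can be answered with one query to $M$. The set $\cE$ consists of the vectors $v=v(\tau,z,z')$ with
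\[
e(v)=0,\qquad\|z\|_\infty\le1,\qquad\|z'\|_\infty\le s,
\]
where $\tau=\tau(s)\ge0$ in the selection game and $\tau=\tau^\circ$ in the search game. Every $v\in\cE$ satisfies $\nn v\le4$.
\end{lemma}

\begin{proof}
The uniform row strategy lies in $\cN(A^T)$, and $v^\circ\in\cN(A)$. Together they give an interior equilibrium of value zero. By \eqref{eq:norm}, the matrix $BB^T$ is block diagonal, with blocks $I$ and $MM^T+a^{-2}I+\vartheta\nu^2gg^T$, where $\vartheta=\|\cP_T(1,0,0,0)\|^2\le1$. Its eigenvalues lie in $[a^{-2},3]$. Thus $B$ has full row rank, and the squared non-zero singular values of $A$ lie in $[1/(3a^2),1]$. The claim on queries is immediate from \eqref{eq:L}.

In the selection game, the mass of $v(\tau(s),z,z')$ does not depend on $s$. Hence in both games the mass constraint is equivalent to $t=1$, and the description of $\cE$ follows. In the selection game $s,p\le1/4$ and $q\le13/4$, so $\nn v^2\le13$. In the search game $\nn v^2\le6$.
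\end{proof}

The next bound does not depend on $\nu$, $R$, $\mu$ or the dimension. In particular, decreasing $\nu$ makes the system inside the selection game harder, at no cost in either condition number.

\begin{proposition}\label{prop:regular}
Both games belong to $\cG(2a,\,4320\,C_0\ell)$.
\end{proposition}

The idea is to replace the error of a strategy, modulo $L$, by a vector with uniformly small entries, and to absorb that vector with a small multiple of $v^\circ$. The proof is in Appendix~\ref{app:regular}.

\section{Characterization of the Selected Equilibria}\label{sec:selected}

We now relate the equilibria to the linear system. For $v\in\cE$, let $\err(v)$ be the distance from $u(v)$ to $\{u:Mu=\nu g\}$. Since $t=1$ and $\|u'(v)\|\le\|z'\|_\infty\le s$, in both games
\begin{equation}\label{eq:err}
\err(v)=\|M^+(\nu g-Mu(v))\|=\|M^+u'(v)\|/a\le Ks/a.
\end{equation}
Thus an equilibrium with small slack $s$ nearly solves the system. The rest of this section concerns the selection game. There, removing slack brings the low and high blocks closer together, but it also forces a correction of the solution block. We first show that this correction is cheap. Put $\omega=2C_0\nu\le1/2$.

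\begin{lemma}\label{lem:correct}
Let $v(\tau(s),z,z')\in\cE$. There are $\theta\in[0,1]$ and $\zeta\in\R^N$ with
\[
\|\zeta\|_\infty\le\omega,\qquad\theta\omega^2\le\ell s/25,
\]
such that $\tilde z=(1-\theta)z+\theta\zeta$ satisfies $v(\tau(s_0),\tilde z,0)\in\cE$ for every $s_0\in[0,s]$. Moreover, every convex $\Gamma:\R^N\to\R$ that is minimized at $0$ satisfies
\begin{equation}\label{eq:convex}
\Gamma(\tilde z)-\Gamma(z)\le\theta\,(\Gamma(\zeta)-\Gamma(0)).
\end{equation}
\end{lemma}

\begin{proof}
Write $u=F^Tz/\sqrt N$ and $h=M^+(\nu g-Mu)$. If $h=0$, take $\theta=0$ and $\zeta=0$. Otherwise take
\[
\theta=\frac{\|h\|}{\|h\|+\nu},\qquad\zeta=\lift\left(\nu M^+g+\nu\frac h{\|h\|}\right).
\]
Then $\|\zeta\|_\infty\le\omega$ by \eqref{eq:lift}, and $\theta\le Ks/(a\nu)=\ell s/(25\omega^2)$ by \eqref{eq:err}. Since $\theta\nu/\|h\|=1-\theta$,
\[
MF^T\tilde z/\sqrt N=(1-\theta)Mu+\theta\nu g+(1-\theta)Mh=\nu g.
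\]
Also $\|\tilde z\|_\infty\le1$ and $\tau(s_0)\ge0$, so membership in $\cE$ follows from Lemma~\ref{lem:basic}. Finally, convexity gives $\Gamma(\tilde z)-\Gamma(z)\le\theta(\Gamma(\zeta)-\Gamma(z))$, and $\Gamma(z)\ge\Gamma(0)$.
\end{proof}

\begin{proposition}\label{prop:minnorm}
For every $R\ge1$, the minimum-norm equilibrium of the selection game has $s=0$.
\end{proposition}

\begin{proof}
Suppose $s>0$, and pass to $v(\tau(0),\tilde z,0)$. In \eqref{eq:norm}, the sum $p^2+q^2$ decreases by at least $(6\ell-(\ell+1)/2)s\ge5\ell s$. By \eqref{eq:convex}, the term $\|z\|^2/N$ increases by at most $\theta\omega^2\le\ell s/25$. No other term increases, so the norm strictly decreases.
\end{proof}

Other rules need not eliminate the slack; the analytic center never does. A rule may also have a kink, at which the cost of a perturbation is linear instead of quadratic. A large $R$ deals with both difficulties. It makes the residual block tall even when $s$ is tiny, and it spreads the solution block over many levels, so that a kink affects only a few of them.

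\begin{theorem}\label{thm:mixed}
If $R\ge1/\omega$, every maximally mixed equilibrium of the selection game has $s<2/\sqrt R$.
\end{theorem}

\begin{proof}
Let $s_0=1/\sqrt R$, and suppose that $v=v(\tau(s),z,z')\in\cE$ has $s\ge2s_0$. We show that $w=v(\tau(s_0),\tilde z,0)\in\cE$ is more mixed than $v$. For $c\in\R$ let $\Psi_c(v)=\ms{(v-c\mathbf 1)_+}$. We pass from $v$ to $w$ in four steps.

\emph{Step 1.} Replace $z'$ by $0$. By convexity, no $\Psi_c$ increases.

\emph{Step 2.} Lower the residual block from level $\sqrt R\,s$ to level $1$, and raise the low block by $(s-s_0)/\sqrt R$. This preserves the mass. The low block stays at or below $1/4$ throughout the proof, so it contributes nothing when $c\ge1/4$. When $c<1/4$, the contribution of the residual block drops by the whole transferred mass, and that of the low block rises by at most this amount. Hence no $\Psi_c$ increases.

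\emph{Step 3.} Lower the high block by $\ell(s-s_0)$, and raise the low block by the same amount. The high block stays above $3$, so by the same argument no $\Psi_c$ increases. For $c\in[1/4,3]$, the value $\Psi_c$ decreases by exactly $\ell(s-s_0)\ge\ell s/2$.

\emph{Step 4.} Replace $z$ by $\tilde z$. Let $\Gamma_c(z)$ be the contribution of the solution block to $\Psi_c$. This function is convex and even, hence minimized at $0$, and
\[
\Gamma_c(\zeta)-\Gamma_c(0)=\frac1{2NR}\sum_{i=1}^N\sum_{j=1}^R\bigl(b_j|\zeta_i|-|b_j-c|\bigr)_+.
\]
All the numbers $b_j(1\pm\zeta_i)$ lie in $[1/4,3]$, so this sum vanishes for $c\notin[1/4,3]$. For any $c$, each term is at most $2\omega$, and it is non-zero only if $|b_j-c|<2\omega$. By the spacing of the levels, this holds for at most $8\omega R+1\le9\omega R$ indices $j$. Therefore $\Gamma_c(\zeta)-\Gamma_c(0)\le9\omega^2$. By \eqref{eq:convex}, this step does not increase $\Psi_c$ for $c\notin[1/4,3]$, and otherwise increases it by at most $9\theta\omega^2\le9\ell s/25$.

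Since $9/25<1/2$, we obtain $\Psi_c(w)\le\Psi_c(v)$ for all $c$, strictly on $[1/4,3]$. This is \eqref{eq:maj}.
\end{proof}

\section{Query Complexity}

We begin with the upper bounds, which are proved in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $\chi,\kappa\ge1$ and $0<\epsilon\le1/2$. On $\cG(\chi,\kappa)$, deterministic algorithms solve \textsc{Find} with $\mathcal O(\chi\kappa\log(1/\epsilon))$ queries, and \textsc{Project} and \textsc{Select} with $\mathcal O(\chi\kappa/\epsilon)$ queries.
\end{proposition}

For the lower bounds, set
\[
\kappa_0=4320\,C_0K_0,\qquad\epsilon_0=\frac{\delta_0}{500\,C_0^2},\qquad a=\frac\chi2,\qquad\ell=\frac\kappa{4320\,C_0}.
\]
If $\chi\ge2$ and $\kappa\ge\kappa_0$, then $a\ge1$ and $\ell\ge K_0$, and both games lie in $\cG(\chi,\kappa)$ by Proposition~\ref{prop:regular}. We always take $y_0$ uniform.

\begin{lemma}\label{lem:decode}
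Consider either game and any of the three problems, and suppose that every target $v$ has $\err(v)\le\epsilon$. Then a correct output yields, without further queries, a point within distance $5\epsilon/\nu$ of $\{u:Mu=g\}$.
\end{lemma}

\begin{proof}
The rescaled $y_0$ is the projection of the origin onto the hyperplane $\ms v=\ms{v^\circ}$. Hence $\nn{v-y_0}\le\nn v\le4$ on $\cE$, and a correct output $\hat v$ satisfies $\nn{\hat v-v}\le4\epsilon$ for some target $v$. The vector $\hat u=u(\cP_{U_T}\hat v)$ can be computed without knowing $M$, and $\|\hat u-u(v)\|\le4\epsilon$ by \eqref{eq:norm}. Return $\hat u/\nu$.
\end{proof}

\begin{theorem}\label{thm:select}
Let $\chi\ge2$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$. The randomized complexity of \textsc{Select} on $\cG(\chi,\kappa)$ is $\Theta(\chi\kappa/\epsilon)$. The lower bound holds already for games with $\mathcal O(\chi\kappa^3/\epsilon^5)$ actions.
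\end{theorem}

\begin{proof}
Use the selection game with
\[
\nu=\frac{5\epsilon}{\delta_0},\qquad K=\frac{a\ell}{100C_0^2\nu}=\Theta\Bigl(\frac{\chi\kappa}\epsilon\Bigr),\qquad R=\left\lceil\Bigl(\frac{2K}{a\epsilon}\Bigr)^2\right\rceil,
\]
and with the dimensions that Proposition~\ref{prop:linear} gives for $\delta=\delta_0$. Our choice of $\epsilon_0$ ensures $100C_0^2\nu\le1$. Thus $\nu\le1/(4C_0)$ and $K\ge a\ell\ge K_0$, and also $R\ge1/\epsilon\ge1/\omega$.

By Theorem~\ref{thm:mixed} and \eqref{eq:err}, every maximally mixed equilibrium has $\err(v)\le2K/(a\sqrt R)\le\epsilon$. By Lemmas~\ref{lem:basic} and~\ref{lem:decode}, an algorithm for \textsc{Select} therefore solves every $K$-system of these dimensions to accuracy $\delta_0$, with the same number of queries. Proposition~\ref{prop:linear} shows that this number is $\Omega(K)$. The game has $\mathcal O(KR)=\mathcal O(\chi\kappa^3/\epsilon^5)$ actions. The upper bound is Proposition~\ref{prop:upper}.
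\end{proof}

\begin{corollary}
For each $m$, let $f_m$ be a permutation-invariant, lower semicontinuous and strictly convex function on $\Delta_m$, possibly infinite on the boundary. Under the assumptions of Theorem~\ref{thm:select}, approximating the minimizer of $f_m$ over $\Delta_m^*$ within $\epsilon\,d(y_0,\Delta_m^*)$, where $y_0$ is uniform, requires $\Omega(\chi\kappa/\epsilon)$ queries.
\end{corollary}

For the other two problems we can take $R=1$, which also gives the optimal dependence on the size of the game.

\begin{theorem}\label{thm:size}
Let $\chi\ge2$, $\kappa\ge\kappa_0$ and $0<\epsilon\le\epsilon_0$, and let $\bar n$ exceed a sufficiently large absolute constant. On the games of $\cG(\chi,\kappa)$ with at most $\bar n$ actions per player, the randomized complexity is
\[
\Theta\bigl(\min\{\bar n,\ \chi\kappa/\epsilon\}\bigr)\ \text{ for \textsc{Project}},\qquad\Theta\bigl(\min\{\bar n,\ \chi\kappa\log(1/\epsilon)\}\bigr)\ \text{ for \textsc{Find}}.
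\]
\end{theorem}

\begin{proof}
The upper bounds follow from Proposition~\ref{prop:upper} and the fact that $\bar n$ queries reveal $A$.

For \textsc{Project}, repeat the preceding proof with $R=1$. The equilibrium nearest to the uniform strategy is the one of minimum norm, so it has $\err(v)=0$ by Proposition~\ref{prop:minnorm}. We obtain the bound $\Omega(\chi\kappa/\epsilon)$ on games with $\mathcal O(\chi\kappa/\epsilon)$ actions.

For \textsc{Find}, use the search game with $\nu=1/(4C_0)$, $K=a\ell$ and $\mu=\epsilon/\ell$. By \eqref{eq:err}, every equilibrium has $\err(v)\le\epsilon$. Apply Lemma~\ref{lem:decode} and Proposition~\ref{prop:linear} with $\delta=20C_0\epsilon\le\min\{\delta_0,\sqrt\epsilon\}$. This gives the bound $\Omega(\chi\kappa\log(1/\epsilon))$ on games with $\mathcal O(\chi\kappa\log(1/\epsilon))$ actions.

In each case we have a bound $\Omega(Q)$ on games with at most $CQ$ actions, where $C$ is absolute and $Q$ is $\chi\kappa/\epsilon$ or $\chi\kappa\log(1/\epsilon)$. If $CQ>\bar n$, move $(\chi,\kappa,\epsilon)$ continuously towards $(2,\kappa_0,\epsilon_0)$ until $CQ=\bar n$. This only shrinks the class and relaxes the accuracy, so $\Omega(\bar n)$ queries are needed.
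\end{proof}

In particular, there are games with $\bar n$ actions and constant condition numbers in which, at accuracy $1/\bar n$, some equilibrium can be found with $\mathcal O(\log\bar n)$ queries. Finding the nearest one is, up to a constant factor, as expensive as reading the whole matrix.

\paragraph{Remark}
The guarantee in \cite{AP} is stated for $\epsilon$-approximate Nash equilibria, where no deviation gains more than $\epsilon$. For $\chi\ge2$, $\kappa\ge\kappa_0$ and sufficiently small $\epsilon\le(\chi\kappa)^{-4}$, this problem also has complexity $\Theta(\chi\kappa\log(1/\epsilon))$ on $\cG(\chi,\kappa)$. For the upper bound, solve \textsc{Find} for both players. For the lower bound, take the search game built for accuracy $\epsilon^{1/3}$. Its rows come in opposite pairs, so an $\epsilon$-approximate equilibrium has $\|Ay\|_\infty\le2\epsilon$, and hence $d(y,\Delta_m^*)\le2\chi\kappa\sqrt n\,\epsilon$. After rescaling, its normalized distance to $\cE$ is $\mathcal O(\chi^2\kappa^2\epsilon\log(1/\epsilon))\le4\epsilon^{1/3}$. This is all that the proof of Lemma~\ref{lem:decode} needs.

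\section{Concluding Remarks}

The two condition numbers behind the Alternating Projections algorithm of \cite{AP} determine the worst-case cost of solving a game, and they necessarily multiply. They also determine the cost of reaching the nearest or a maximally mixed equilibrium, but with $1/\epsilon$ in place of $\log(1/\epsilon)$. Hence no algorithm carries the projection property of OGDA over to constrained games at a linear rate controlled by these parameters.

Two questions remain. First, we did not optimize $\kappa_0$, and we do not know the smallest regularity constant at which selection becomes hard. Second, our upper bound for \textsc{Select} uses the minimum-norm equilibrium, so a specific rule such as the analytic center may be harder than our lower bound shows.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:linear}}\label{app:linear}

We first bound how closely an algorithm can approach the null space of a Gaussian matrix. The notation in this subsection is local.

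\begin{lemma}\label{lem:gauss}
Let $G\in\R^{k\times(k+r)}$ have independent standard Gaussian entries, where $k\ge40$ and $r\ge1$, and put $\lambda=1+2(r+1)/k$. If an algorithm makes $Q\le k/8$ queries to $G$ and outputs $z\ne0$, then
\[
\E\left[\frac{\|z\|^2}{d(z,\cN(G))^2}\right]\le\lambda^{Q+2}.
\]
\end{lemma}

\begin{proof}
Fix the random seed, and treat the output as one more query.

\emph{The state.} We maintain subspaces $V\subseteq\R^{k+r}$ and $Y\subseteq\R^k$ with $GV\subseteq Y$, such that the revealed information is exactly $G|_V$ and $G^T|_Y$. Both are initially zero. Given the history, $\cP_{Y^\perp}G|_{V^\perp}$ is a standard Gaussian map. Indeed, after a rotation determined by the history, a new product reveals at most one row or column of this block, and the other entries remain independent.

Let $S=\{v:\cP_YGv=0\}$. This subspace is determined by the history and contains $\cN(G)$. Almost surely its dimension is $\dim Y^\perp+r$. We maintain a representation
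\[
S=\{w+Xw:w\in W\},\qquad W\subseteq V^\perp,\qquad X:W\to V\text{ linear},
\]
and track the potential $\Phi=\|X\|_F^2$, which is initially zero. Let $H=\cP_{Y^\perp}G|_W$, a standard Gaussian map given the history. Since $GV\subseteq Y$, we have $G(w+Xw)=Hw$ for $w\in W$.

\emph{The moves.} We use three kinds of move.
\begin{enumerate}
\item[(a)] For a unit vector $\xi\in W$, reveal $G\xi$ and $G^TG\xi$. Add $\xi$ to $V$ and $G\xi$ to $Y$.
\item[(b)] Do the same for a vector $\xi\perp V+S$.
\item[(c)] For a vector $x$, reveal $G^Tx$ and add $x$ to $Y$.
\end{enumerate}
In moves (b) and (c), $S$ shrinks and $W$ remains orthogonal to the new $V$. Thus $X$ is merely restricted to a subspace, and $\Phi$ does not increase.

In move (a), the new $S$ is cut out by the equation $\langle H\xi,Hw\rangle=0$. Put $W'=W\cap\xi^\perp$ and $\beta=\cP_{W'}H^TH\xi/\|H\xi\|^2$. The new representation is
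\[
X'w'=Xw'-\langle\beta,w'\rangle(\xi+X\xi),\qquad w'\in W'.
\]
Given the history and $H\xi$, the vector $\beta$ is a centered Gaussian on $W'$ with covariance $I/\|H\xi\|^2$. Moreover, $\|H\xi\|^2$ is chi-squared with $\dim Y^\perp$ degrees of freedom. Conditionally on the history, it follows that
\[
\lambda':=\E\|\beta\|^2=\frac{\dim Y^\perp+r-1}{\dim Y^\perp-2},\qquad\E\Phi'=\Phi-\|X\xi\|^2+\lambda'(1+\|X\xi\|^2)\le\lambda'(\Phi+1).
\]
The last step uses $\lambda'\ge1$ and $\|X\xi\|^2\le\Phi$.

\emph{Answering the queries.} Given a query $(x,y)$, split $y$ into its components in $V$, $W$ and $(V+S)^\perp$; note that $V+S=V\oplus W$. Apply move (a) to the direction of the second component, then move (b) to the third component, and then move (c) to $x$, skipping zero vectors. Move (a) does not enlarge $V+S$, so move (b) is still legal after it. Each query adds at most three dimensions to $Y$. Hence $\dim Y\le3(Q+1)\le k/2-2$ throughout, and $\lambda'\le\lambda$. After all $Q+1$ queries,
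\begin{equation}\label{eq:potential}
\E\Phi\le\lambda\,\frac{\lambda^{Q+1}-1}{\lambda-1}.
\end{equation}

\emph{The output.} Now $z\in V$, and we may assume $\|z\|=1$. Let $b=\|\cP_{\cN(H)}X^Tz\|$. Every vector of $\cN(G)$ has the form $w+Xw$ with $w\in\cN(H)$, and
\[
1=\langle z,z-Xw\rangle+\langle X^Tz,w\rangle\le\|z-Xw\|+b\|w\|\le\sqrt{1+b^2}\;\|z-Xw-w\|.
\]
Thus $d(z,\cN(G))^{-2}\le1+b^2$. Given the history, $\cN(H)$ is a uniformly random $r$-dimensional subspace of $W$. The conditional mean of $b^2$ is therefore at most $r\Phi/\dim W\le(\lambda-1)\Phi$. Together with \eqref{eq:potential}, this gives $\E[1+b^2]\le\lambda^{Q+2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Let $C_1=4\cdot10^4e$ and $K_0=40C_1$, and set
\[
p=\lceil\log(1/\delta)\rceil,\qquad k=p\lfloor K/C_1\rfloor,\qquad d=k+p\le2k.
\]
Let $G=(G_0\ \ g_0)$ be a standard Gaussian $k\times(d+1)$ matrix with last column $g_0$. For $p\ge2$ we have $\E\|G_0\|\le2\sqrt d$ and $\E\|G_0^+\|\le e\sqrt d/p$ \cite[Propositions 10.1 and 10.2]{HMT}. Also, $\|G_0^+g_0\|^2$ is a ratio of independent chi-squared variables with $k$ and $p+1$ degrees of freedom \cite[Theorem 3.2.12]{Mu}. If $\delta_0$ is small enough, the inequalities of Markov and Chebyshev show that, with probability at least $0.97$,
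\[
\|G_0\|\le200\sqrt d,\qquad\|G_0^+\|\le\frac{100e\sqrt d}p,\qquad\frac k{4p}\le\|G_0^+g_0\|^2\le\frac{4k}p.
\]
Put $\gamma=\sqrt{p/(4k)}$, $M=G_0/(200\sqrt d)$ and $g=\gamma g_0/(200\sqrt d)$. On this event $(M,g)$ is a $K$-system, and $\|M^+g\|\ge1/4$.

Suppose that a solver uses at most $k/8-1$ queries. On inputs that are not $K$-systems, we stop it at this budget and let it output an arbitrary vector. Spend one query to learn $g_0$, run the solver to obtain $\hat u$, and output $z=(\hat u,-\gamma)\ne0$. If $Mu=g$, then $(u,-\gamma)\in\cN(G)$ and $\|u\|\ge\|M^+g\|$. So with probability at least $0.97\cdot2/3>1/2$ we have $d(z,\cN(G))\le\delta$ and $\|z\|\ge1/4-\delta\ge1/8$. Lemma~\ref{lem:gauss} with $r=p+1$ gives
\[
\frac1{128\,\delta^2}\le\exp\left(\frac{2(p+2)}k\Bigl(\frac k8+2\Bigr)\right)\le e^{(p+2)/2}\le\frac{e^{3/2}}{\sqrt\delta}.
\]
This is false when $\delta_0$ is small enough. Hence more than $k/8-1=\Omega(K\log(1/\delta))$ queries are needed.
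\end{proof}

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

\begin{proof}
By Lemma~\ref{lem:basic}, only regularity remains. Since $B$ has full row rank, $\cN(A^T)$ consists of the vectors $(x,x)$. Projection onto this subspace preserves the simplex, so the row player's constant is $1$.

For the column player, let $y\ge0$ have mass $\ms{v^\circ}$, and let $r$ be its distance to $L$. All distances in this proof are measured in $\nn\cdot$. Put $U=U_{\R^4}$ in the selection game and $U=U_T$ in the search game, so that $L\subseteq U$. Let $\Lambda=32C_0\ell$.

\emph{Step 1: entering $U$.} The vector $v=\cP_Uy=v(\tau,z,z')$ is within $r$ of both $y$ and $L$. The $\tau$-part of $U$ is orthogonal to its $(z,z')$-part, and is spanned by non-negative vectors with disjoint supports. Since $y\ge0$, it follows that $\tau\ge0$. Clip the entries of $z$ to $[-t,t]$ and those of $z'$ to $[-s,s]$, and call the result $\tilde v$. Then $\tilde v\in U$ and $\tilde v\ge0$. Clipping raises each negative coordinate to zero and lowers its partner by the same amount. The negative part of $v$ has norm at most $r$, so $\nn{\tilde v-v}\le\sqrt2\,r$. Hence $\tilde v$ is within $3r$ of both $y$ and $L$.

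\emph{Step 2: entering $L$.} Let $h=\tilde v-\cP_L\tilde v\in U$, and write $h=v(\tau_h,z_h,z_h')$. We claim that some $h'$ satisfies
\begin{equation}\label{eq:flat}
h-h'\in L,\qquad|h'|\le\Lambda\nn h\,v^\circ.
\end{equation}

In the selection game, take
\[
h'=v\bigl(\tau_h,\ \lift(F^Tz_h/\sqrt N),\ \lift(F^Tz_h'/\sqrt N)\bigr).
\]
Then $\tau$, $u$ and $u'$ all vanish at $h-h'$, so $h-h'\in L$. By \eqref{eq:lift} and \eqref{eq:norm}, the coordinates of $|h'|$ in the four blocks are at most $\nn h$ times $2C_0b_j$, $2C_0\sqrt R$, $1$ and $1$, respectively. The corresponding coordinates of $v^\circ$ are at least $b_j/2$, $\sqrt R/(8\ell+8)$, $1/8$ and $3$. This gives \eqref{eq:flat}.

In the search game, take $h'=v(0,\lift(M^+e(h)),0)$. Then $h-h'\in U_T$ and $e(h-h')=0$, because $MM^+=I$. By \eqref{eq:L},
\[
\|M^+e(h)\|\le(2+K/a)\nn h\le3\ell\nn h.
\]
The vector $h'$ is supported on the solution block, where $b_1=1$ and $v^\circ\ge1/2$. So \eqref{eq:flat} holds again.

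Now let $y'=\tilde v-h'+3\Lambda r\,v^\circ$. By \eqref{eq:flat}, we have $y'\in L$ and $0\le y'-\tilde v\le6\Lambda r\,v^\circ$. Thus $y'\ge0$, and $\nn{v^\circ}\le4$ gives $\nn{y'-y}\le3r+24\Lambda r\le27\Lambda r$.

\emph{Step 3: restoring the mass.} Write $y'=\sigma y''$ with $\sigma=\ms{y'}/\ms{v^\circ}$ and $y''\in\cE$; if $y'=0$, take $y''=v^\circ$. Since $|\ms{y'-y}|\le2\nn{y'-y}$ and $\ms{v^\circ}\ge2$, we have $|\sigma-1|\le27\Lambda r$. Therefore
\[
\nn{y-y''}\le27\Lambda r+4|\sigma-1|\le135\Lambda r=4320\,C_0\ell\,r.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{proof}
We use the following guarantee \cite[Theorem 4.4]{BT09}. Let $f$ be convex with a $1$-Lipschitz gradient, and let $w^*$ minimize it over a closed convex set. Then $t$ accelerated projected gradient steps from $w_0$ give a feasible $w_t$ with
\[
f(w_t)-f(w^*)\le\frac{2\|w_0-w^*\|^2}{(t+1)^2}.
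\]
Every gradient below costs two queries. By \eqref{eq:reg} and the bound on the singular values,
\begin{equation}\label{eq:eb}
d(y,\Delta_m^*)\le\chi\kappa\|Ay\|\qquad\text{for all }y\in\Delta_m.
\end{equation}
Let $y^*=\cP_{\Delta_m^*}(y_0)$ and $D=\|y_0-y^*\|$.

For \textsc{Find}, apply the method to $\frac12\|Ay\|^2$ on $\Delta_m$. By \eqref{eq:eb}, $d(y_t,\Delta_m^*)\le2\chi\kappa D/(t+1)$. So $\lceil4\chi\kappa\rceil$ steps halve the distance, and it suffices to restart $\lceil\log_2(1/\epsilon)\rceil$ times.

For \textsc{Project}, consider the dual function
\[
\varphi(x)=\min_{y\in\Delta_m}\left\{\tfrac12\|y-y_0\|^2+x^TAy\right\}.
\]
The minimum is attained at $y(x)=\cP_{\Delta_m}(y_0-A^Tx)$, and $\varphi$ is concave with the $1$-Lipschitz gradient $Ay(x)$. Strong convexity in $y$ and $Ay^*=0$ give
\begin{equation}\label{eq:dual}
\tfrac12\|y(x)-y^*\|^2\le\tfrac12D^2-\varphi(x).
\end{equation}
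For $y\in\Delta_m$, the optimality of $y^*$ and \eqref{eq:eb} imply
\[
\langle y^*-y_0,y-y^*\rangle\ge\langle y^*-y_0,y-\cP_{\Delta_m^*}(y)\rangle\ge-\chi\kappa D\|Ay\|.
\]
By the minimax theorem, some $x^*$ with $\|x^*\|\le\chi\kappa D$ therefore satisfies $\langle y^*-y_0+A^Tx^*,y-y^*\rangle\ge0$ for all $y\in\Delta_m$. Hence $y(x^*)=y^*$ and $\varphi(x^*)=D^2/2$, so $x^*$ maximizes $\varphi$ by \eqref{eq:dual}. Apply the accelerated method to $-\varphi$, starting from $0$. Then \eqref{eq:dual} yields $\|y(x_t)-y^*\|\le2\chi\kappa D/(t+1)$, and $\lceil2\chi\kappa/\epsilon\rceil$ steps suffice.

Finally, when $y_0$ is uniform, $y^*$ is the minimum-norm equilibrium. It is maximally mixed, so the same algorithm solves \textsc{Select}.
\end{proof}

\end{document}
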